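# Smoothing Policies and the Cost of Learning Good Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many learning rules reach an equilibrium by searching over stochastic policies. In a game with many players, a fixed number of actions and a payoff table of size $N$, a grid search finds an approximate Nash equilibrium of nearly optimal welfare in time $N^{O(\log\log\log N)}$. We show that the triple logarithm is necessary under the Gap Exponential Time Hypothesis. More generally, we determine the computation that $n$ players need to attain low regret and the welfare of the best equilibrium within $T$ rounds. The bounds match up to a constant in the exponent whenever the number of actions is polynomially bounded. Polynomial time is possible for $T=\Omega(\log n)$ and impossible for $T=o(\log n)$. For searches whose candidates do not depend on the game, the lower bound is unconditional. The proof uses the fact that stochastic policies smooth irregular rewards. We design a reward that becomes a constraint-satisfaction score once smoothed, together with incentives that force the players to smooth it.

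**Keywords:** Multi-Agent Learning, No-Regret Learning, Equilibrium Selection, Policy Search, Computational Lower Bounds

## 1 Introduction

When several agents learn in a shared environment, two goals are natural. No agent should regret its behavior, and the group should do as well as in the best equilibrium. No-regret algorithms achieve the first goal but can settle on poor outcomes. The general method for achieving both is to search over joint policies.

The cost of this search has an unusual form. Consider a game with $n$ players and $m$ actions each, whose payoff table has $N=nm^n$ entries. Babichenko and Peretz (2013) and Babichenko, Barman and Peretz (2014) showed that $O(\log(nm))$ samples per player suffice to approximate an equilibrium. Enumerating all possible samples takes time $N^{O(\log\log N)}$ when $m$ is polynomial in $n$, and $N^{O(\log\log\log N)}$ when $m$ is constant. Sampling approximately preserves payoffs, so the enumeration also finds an approximate equilibrium of nearly optimal welfare.

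For two players, exhaustive search is essentially optimal (Braverman, Ko and Weinstein, 2015). Its optimality with many players is the question behind the work of Arieli and Babichenko (2017), who removed the triple logarithm by allowing a small fraction of the players to be dissatisfied. To our knowledge, no superpolynomial lower bound was known in either regime above, even with a welfare requirement.

We settle the question for equilibria of nearly optimal welfare, assuming the Gap Exponential Time Hypothesis (Gap-ETH). We also allow the players $T$ rounds in which to achieve low average regret. The optimal running time is

$$
\exp\left(\Theta\left(n\log\binom{m+k}{k}\right)\right),\qquad k=\left\lceil\frac{\log n}{T}\right\rceil .
$$

Table 1 lists the main cases.

**Table 1.** Time needed for constant accuracy $\epsilon<1/2$. The lower bounds assume Gap-ETH. The upper bounds in the first two rows and the last row follow from earlier sampling results.

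| Actions $m$ | Rounds $T$ | Time |
|---|---|---|
| constant | $1$ | $N^{\Theta(\log\log\log N)}$ |
| $n^{\Theta(1)}$ | $1$ | $N^{\Theta(\log\log N)}$ |
| constant | $o(\log n)$ | $N^{\Theta(\log((\log n)/T))}$ |
| $n^{\Theta(1)}$ | $o(\log n)$ | $N^{\Theta((\log n)/T)}$ |
| $n^{O(1)}$ | $\Omega(\log n)$ | $N^{O(1)}$ |

Our construction is related to the idea of *smoothing policies*, due to Papini, Pirotta and Restelli (2019). They showed that the randomness of a policy makes its performance smooth, however irregular the environment is. For a Gaussian policy, the guarantee depends on the variance being bounded below.

A similar effect appears in our hard games. In a suitable basis, each coordinate of the joint action of many independent agents behaves like a Gaussian policy. We choose a highly oscillatory reward whose Gaussian smoothing scores the policy means as a solution to a constraint-satisfaction problem. Each binary agent then carries $\Omega(\log\log n)$ bits of the solution. The agents could exploit the oscillations by lowering their variance, so the main step is to enforce a variance floor through incentives.

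Section 2 defines the problem. Section 3 studies the smoothing produced by joint policies and shows how to enforce it (Theorem 3). Section 4 proves the lower bounds, and Section 5 gives a matching algorithm. We compare with earlier results in Section 6 and discuss limitations in Section 7.

## 2 Preliminaries

This section introduces the learning problem, the complexity assumption and three classical tools.

### 2.1 Games and joint policies

Player $i\in[n]$ has actions $[m]$ and a payoff function $u_i:[m]^n\to[0,1]$, whose values are rationals of $\mathrm{poly}(n)$ bits. A *joint policy* $\pi$ is a product distribution on $[m]^n$. We write $J_f(\pi)=\mathbb E_{a\sim\pi}[f(a)]$.

The average regret and welfare of a sequence $\pi^1,\dots,\pi^T$ are

$$
\mathrm{Reg}=\max_{i,\,a_i'}\frac1T\sum_{t=1}^T\mathbb E_{a\sim\pi^t}\big[u_i(a_i',a_{-i})-u_i(a)\big],
\qquad
W=\frac1{nT}\sum_{t=1}^T\sum_{i=1}^nJ_{u_i}(\pi^t).
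$$

A Nash equilibrium is a single joint policy with zero regret. Let $W^\star$ be the largest welfare of a Nash equilibrium.

**Definition 1.** An *$\epsilon$-solution* is a sequence of $T$ joint policies with $\mathrm{Reg}\le\epsilon$ and $W\ge W^\star-\epsilon$.

A solution always exists, since one can repeat the best equilibrium. For $T=1$, a solution is an approximate Nash equilibrium of nearly optimal welfare. Our lower bounds allow a centralized algorithm that sees the whole game. They therefore apply to the total computation of any learning dynamics.

Throughout, $2\le m(n)\le n^{O(1)}$ and $1\le T(n)\le n$. We set

$$
k=\lceil(\log n)/T\rceil,\qquad \Lambda=\log\binom{m+k}{k}.
$$

We assume that $m$ and $T$ are computable in time $\mathrm{poly}(n)$ and that $\Lambda(n+1)=O(\Lambda(n))$. The usual binomial estimates give

$$
\Lambda\le\min\big\{m\log(e+ek/m),\ k\log(e+em/k)\big\}.\tag{1}
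$$

We also have $\Lambda\ge\max\{\log(k+1),\,j\log(m/j)\}$ for every $j\le k$. Hence $k\to\infty$ implies $\Lambda/\log m\to\infty$, and so $N=e^{o(n\Lambda)}$.

### 2.2 Constraint graphs

A *constraint graph* of size $M$ and degree $\Delta$ is a bipartite multigraph with $M$ vertices on each side, degrees at most $\Delta$, and an edge set $E$ with $|E|\ge M/2$. Vertices take labels in $[8]$, and each edge specifies which pairs of labels satisfy it. The *value* of a labeling is the fraction of edges it satisfies.

**Assumption 1** (Gap-ETH; Dinur, 2016; Manurangsi and Raghavendra, 2017). There are constants $c_0,\gamma_0>0$ such that no algorithm with running time $O(2^{c_0M'})$ distinguishes satisfiable 3-CNF formulas with $M'$ clauses from those in which every assignment violates at least a $\gamma_0$ fraction of the clauses.

To cover randomized learners, take the randomized version of this assumption.

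The linear-size, gap-preserving reduction of Papadimitriou and Yannakakis (1991) lets us assume that each variable occurs a bounded number of times. Repeating literals if necessary, each clause has three positions. Label a clause with values for these positions, and join each position to its variable. The edge checks that the clause is satisfied and that the position agrees with the parity of the variable's label.

For any $M\ge3M'$, take $\lfloor M/(3M')\rfloor$ disjoint copies and add isolated vertices. This gives a constraint graph of size $M$ and constant degree. It is satisfiable in the first case. In the second, all labelings have value at most $1-\gamma$, for a constant $\gamma>0$.

### 2.3 Classical tools

Let $\xi$ denote a standard normal variable.

- **Lindeberg replacement** (Lindeberg, 1922). Let $U$ be a sum of $p$ independent variables of absolute value at most $a$, and let $s^2=\operatorname{Var}U$. Then $|\mathbb Ef(U)-\mathbb Ef(\mathbb EU+s\xi)|=O(pa^3\|f'''\|_\infty)$.
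- **Efron–Stein inequality** (see Boucheron, Lugosi and Massart, 2013). Let $F$ be a function of independent variables, and let $F^{(j)}$ be its value after the $j$-th is redrawn. Then $\operatorname{Var}F\le\frac12\sum_j\mathbb E(F-F^{(j)})^2$.
- **Spencer's theorem** (Spencer, 1985). There is an absolute constant $\kappa_0\ge1$ such that every $X\in[-1,1]^{p\times p}$ admits signs $s\in\{\pm1\}^p$ with $\|Xs\|_\infty\le\kappa_0\sqrt p$.

## 3 Smoothing Joint Policies

In this section and the next, $T=o(\log n)$ and $n$ is sufficiently large. Thus $k\to\infty$ and $k\le\log n+1$. All asymptotic estimates are uniform over policies and constraint graphs. "With high probability" means with probability $1-o(1)$.

### 3.1 Gaussian channels

Let $\nu$ be the largest power of two not exceeding $n/4$. Select two disjoint teams of $\nu$ players, whom we call *agents*. Fix a power of two $h\le k$ and a feature map $\phi:[m]\to\mathbb R^h$ with $\|\phi\|\le\sqrt h$. Let $H$ be an orthogonal $\nu\times\nu$ Hadamard matrix, with entries $\pm\nu^{-1/2}$.

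A *channel* $c$ consists of a team and a feature index $\ell\in[h]$, so there are $2h$ channels. With sums over the agents of that team, define

$$
Z_{c,i}=\sum_jH_{ij}\phi_\ell(a_j),\qquad
y_{c,i}=\mathbb E_\pi Z_{c,i},\qquad
\sigma_c^2=\frac1\nu\sum_j\operatorname{Var}_\pi\phi_\ell(a_j).
$$

Every coordinate of channel $c$ has the same variance $\sigma_c^2$. The vector $Z$ is an orthogonal transformation of the agents' concatenated features. We first show that its sparse projections act as Gaussian policies.

**Lemma 1.** *Let $\|w\|\le1$, and suppose that $w$ has at most $d$ nonzero entries. For every joint policy, with $s^2=\operatorname{Var}\langle w,Z\rangle$,*

$$
\big|\mathbb Ef(\langle w,Z\rangle)-\mathbb Ef(\langle w,y\rangle+s\xi)\big|
=O\big(\|f'''\|_\infty(dh)^{3/2}\nu^{-1/2}\big).
$$

*Proof.* Each agent contributes an independent term of absolute value at most $\|w\|_1\sqrt{h/\nu}\le\sqrt{dh/\nu}$. Apply Lindeberg replacement. ∎

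Next, smooth averages of the coordinates concentrate under every policy.

**Lemma 2.** *Let $F(z)=\tau^{-1}\sum_ef_e(z)$ have at most $\tau$ terms. Suppose that each term depends on at most two coordinates, and that each coordinate occurs in at most $\Delta'$ terms. If all first and second partial derivatives of the terms are bounded by $D$, then*

$$
\operatorname{Var}F(Z)\le\frac{8hD^2\Delta'}{\tau}+\frac{128h^2D^2}{\nu}.
$$

*Proof.* The occurrence counts are at most $\Delta'$ and sum to at most $2\tau$. Hence $\|\nabla F\|^2\le2D^2\Delta'/\tau$.

Redrawing agent $j$ moves $Z$ within a fixed subspace, and these subspaces are mutually orthogonal. Let $\Pi_j$ be the corresponding projection. The move has norm at most $2\sqrt h$, and its entries are at most $2\sqrt{h/\nu}$ in absolute value. By Taylor's theorem, $F$ changes by at most

$$
2\sqrt h\,\|\Pi_j\nabla F(Z)\|+8Dh/\nu .
$$

Apply Efron–Stein to the $2\nu$ agents, using $\sum_j\|\Pi_j\nabla F\|^2\le\|\nabla F\|^2$. ∎

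### 3.2 Enforcing a variance floor

Fix a target variance $\sigma_\star^2\in[0,1]$, a tolerance $\eta\in(0,1]$ and a constant $\alpha\in(0,1)$.

**Definition 2.** A joint policy is *nominal* if:

- $\operatorname{Cov}\phi(a_j)\preceq I$ for every agent;
- $\sigma_c^2=\sigma_\star^2$ for every channel;
- $y_{c,i}=0$ for every channel and every $i>\nu/2+1$.

A channel is *low* if $\sigma_c^2<\sigma_\star^2-\eta$. A policy is *deficient* if more than an $\alpha$ fraction of its channels are low.

One test cannot establish that agents randomize, since they could deterministically play an action that passes it. A small family of tests can, even when the agents change policy between rounds.

**Theorem 3.** *For all $\alpha,\delta\in(0,1)$ there is $C\ge1$ with the following property. Whenever $C/k\le\eta\le1$, there are $r\le\sqrt n$ events $\mathcal C_1,\dots,\mathcal C_r$, determined by the agents' actions, such that:*

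*(a) every nominal policy satisfies $\mathbb P(\mathcal C_i)\ge1-\delta/2$ for all $i$;*

*(b) for every list $(\pi^t)$ of at most $T$ deficient policies, some $i$ satisfies $\sum_t\mathbb P_{\pi^t}(\mathcal C_i)\le\delta T$.*

*Proof.* **The tests.** Set

$$
K=4/\delta,\qquad d=\left\lfloor\frac{\log n}{10(K+1)}\right\rfloor .
$$

Let $R$ be a power of two in $[n^{1/10},2n^{1/10}]$. Reserve the last $dR$ coordinates of each channel. They have mean zero under nominal policies. Let $\mathcal C_0$ be the event that, in every channel,

$$
\frac1{dR}\sum_{i\text{ reserved}}\cos Z_{c,i}\le e^{-\sigma_\star^2/2}+\frac\eta{10}.\tag{2}
$$

Partition all reserved coordinates into $d$ groups of size $2hR$. Identify each group with the finite field $\mathbb F$ of that size, and fix distinct elements $x_1,\dots,x_d\in\mathbb F$. A seed $\beta\in\mathbb F^2$ selects element $\beta_1x_j+\beta_2$ from group $j$. For a uniform seed, the selections are uniform and pairwise independent. Let $Z_\beta\in\mathbb R^d$ collect the selected coordinates.

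For every seed $\beta$ and every $w\in\mathbb Z^d$ with $\|w\|^2\le Kd$, include the test

$$
\mathcal C_0\cap\big\{|\langle w,Z_\beta\rangle|\le K\sqrt d\big\}.
$$

The number of such vectors is at most $e^{Kd}(\sum_{z\in\mathbb Z}e^{-z^2})^d\le(2e^K)^d\le n^{1/10}$. Thus there are at most $(2hR)^2n^{1/10}\le\sqrt n$ tests.

**Nominal policies.** Lemmas 1 and 2, Chebyshev's inequality and a union bound show the following for any policy. With high probability, in all channels, the left side of (2) is within $n^{-\Omega(1)}=o(\eta)$ of

$$
e^{-\sigma_c^2/2}\cdot\frac1{dR}\sum_{i\text{ reserved}}\cos y_{c,i}.\tag{3}
$$

A nominal policy therefore passes $\mathcal C_0$ with high probability. It also has $\operatorname{Cov}Z\preceq I$, so $\langle w,Z_\beta\rangle$ has mean zero and variance at most $Kd$. Each test fails with probability at most $1/K+o(1)\le\delta/2$. This proves (a).

**Missing variance forces nonzero means.** A policy with $\mathbb P(\mathcal C_0)\le\delta$ passes every test with probability at most $\delta$. We can therefore remove such policies from the list.

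For each remaining policy, (3) is at most $e^{-\sigma_\star^2/2}+\eta/8$ in every channel. In a low channel,

$$
e^{-\sigma_c^2/2}\ge e^{-\sigma_\star^2/2}(1+\eta/2)\ge e^{-\sigma_\star^2/2}+0.3\eta .
$$

Subtracting shows that the average of $1-\cos y_{c,i}$ over its reserved coordinates is at least $\eta/6$. Now $1-\cos y\le2\min\{y^2,1\}$, and the policy is deficient. Hence the average of $\min\{y_{c,i}^2,1\}$ over all reserved coordinates is at least $\alpha\eta/12$.

Set $L=\alpha C/(960(K+1))$. Since $d/T\ge k/(40(K+1))$ and $\eta\ge C/k$,

$$
LT\le d\alpha\eta/24\le d.\tag{4}
$$

Draw $\beta$ uniformly and let $\mu^t=\mathbb E_{\pi^t}Z_\beta$. The sum $\sum_j\min\{(\mu_j^t)^2,1\}$ has mean at least $2LT$. By pairwise independence, its variance is at most its mean. Chebyshev's inequality gives

$$
\mathbb P_\beta\big(\|\mu^t\|^2<LT\big)\le2/L.\tag{5}
$$

**One direction detects most of the means.** Given $\beta$, let $\mathcal I=\{t:\|\mu^t\|^2\ge LT\}$. With independent standard normal variables $\xi_t$, set

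$$
\widetilde w=\sqrt{d/T}\sum_{t\in\mathcal I}\xi_t\frac{\mu^t}{\|\mu^t\|}.
$$

Round its entries independently and without bias to adjacent integers, obtaining $w$. Then $\mathbb E\|w\|^2\le2d$, so $\|w\|^2>Kd$ has probability at most $2/K$. In that case, use the test with the zero vector instead.

Fix $t\in\mathcal I$ and project onto $\mu^t/\|\mu^t\|$. The projection of $\widetilde w$ is a centered Gaussian of variance at least $d/T$. Its absolute value is at least $2L^{-1/4}\sqrt{d/T}$, except with probability $2L^{-1/4}$. The projected rounding error has variance at most $1/4$. By (4), its absolute value exceeds $L^{-1/4}\sqrt{d/T}$ with probability at most $L^{-1/2}$. Outside these exceptions,

$$
|\langle w,\mu^t\rangle|\ge L^{-1/4}\sqrt{d/T}\,\sqrt{LT}=L^{1/4}\sqrt d .
$$

For such a test, $U=\langle w,Z_\beta\rangle/(K\sqrt d)$ has $|\mathbb E_{\pi^t}U|\ge L^{1/4}/K$. For all $\mu\ne0$ and $s\ge0$,

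$$
\mathbb E\,e^{(1-(\mu+s\xi)^2)/2}
=\frac{\sqrt e}{\sqrt{1+s^2}}\,e^{-\mu^2/(2(1+s^2))}\le\frac1{|\mu|}.
$$

Since $\mathbf 1\{|U|\le1\}\le e^{(1-U^2)/2}$, Lemma 1 gives $\mathbb P_{\pi^t}(|U|\le1)\le KL^{-1/4}+o(1)$.

Together with (5), each remaining policy passes the random test with probability at most

$$
\frac2K+\frac2L+2L^{-1/4}+L^{-1/2}+KL^{-1/4}+o(1).
$$

Here $2/K=\delta/2$, so the total is at most $\delta$ for large $C$. Summing over the list and choosing a test no worse than average proves (b). ∎

## 4 Lower Bounds

We now store a labeling in a joint policy and verify it from one joint action. The verification is sound for policies that are not deficient.

### 4.1 Encoding a labeling

**Lemma 4.** *Fix $\gamma\in(0,1)$ and $\Delta,C\ge1$, and let $\alpha=\gamma/(16\Delta)$. There are a feature map, a target $\sigma_\star^2\le1$, a tolerance $\eta\in[C/k,1]$ and a size $M=\Omega(n\Lambda)$ with the following property.*

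*Each joint policy $\pi$ determines a random labeling of $2M$ vertices. Write $\mathrm{val}_G(\pi)$ for its expected value in a constraint graph $G$ of size $M$ and degree $\Delta$. Every such $G$ has an event $\mathcal E_G$, determined by the agents' actions, such that:*

*(a) if $G$ is satisfiable, some nominal policy has $\mathbb P(\mathcal E_G)=1-o(1)$;*

*(b) if $\pi$ is not deficient and $\mathrm{val}_G(\pi)\le1-\gamma$, then $\mathbb P_\pi(\mathcal E_G)=o(1)$.*

*Proof.* We take $M=\nu hb/2$, for an integer $1\le b=O(\log n)$ chosen below. Assign each side of the graph to a team, and divide its vertices into *cells* of $b$ vertices. Index the cells by $v=(c,i)$, where $c$ is a channel of that team and $i\le\nu/2$. A cell has $q=8^b$ possible labels.

For each cell $v$ and label $x\in[q]$, we will define a statistic $g_{v,x}$ of the actions of its team. A policy will also determine a distribution $p_v$ on $[q]$, without reference to $G$. Its random labeling draws the cell labels independently from these distributions.

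Let $E_{cc'}$ be the edges between channels $c$ and $c'$ of opposite teams. Writing $v,v'$ for the cells joined by an edge $e$, define

$$
S_{cc'}=\frac1{|E|}\sum_{e\in E_{cc'}}\ \sum_{(x,x')\text{ satisfying }e}g_{v,x}\,g_{v',x'} .
$$

Define $V_{cc'}$ in the same way, with $p_v(x)p_{v'}(x')$ in place of the product of statistics. Then $\sum V_{cc'}=\mathrm{val}_G(\pi)$. For an auxiliary event $\mathcal A$, let

$$
\mathcal E_G=\mathcal A\cap\left\{\sum_{c,c'}\min\left\{S_{cc'},\frac{|E_{cc'}|}{|E|}\right\}\ge1-\frac\gamma2\right\}.\tag{6}
$$

Sections 4.2 and 4.3 give constructions with $hb=\Omega(\Lambda)$ and three properties.

- **(P1)** Under every policy, $\operatorname{Var}S_{cc'}\le n^{-1/2}$.
- **(P2)** Every policy with $\mathbb P(\mathcal A)>n^{-1/2}$ satisfies $\sum|\mathbb ES_{cc'}-V_{cc'}|\le\gamma/8$, where the sum is over pairs in which neither channel is low.
- **(P3)** Every labeling has a nominal policy under which $\mathcal A$ holds with high probability and each $p_v$ gives the correct label probability at least $1-\gamma/8$.

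These properties imply the lemma. There are $h^2$ pairs of channels, so (P1) gives $\sum|S_{cc'}-\mathbb ES_{cc'}|=o(1)$ with high probability.

For (a), apply (P3) to a satisfying labeling. The resulting policy has value at least $1-\gamma/4$ and no low channels. Since $V_{cc'}\le|E_{cc'}|/|E|$, the sum in (6) is at least $1-3\gamma/8-o(1)$ with high probability.

For (b), we may assume $\mathbb P(\mathcal A)>n^{-1/2}$. At most $2h\alpha(M/h)\Delta\le\gamma|E|/4$ edges touch low channels. Because of the minimum in (6), these pairs contribute at most $\gamma/4$. With high probability, the other pairs contribute at most $1-\gamma+\gamma/8+o(1)$. The total is below $1-\gamma/2$. ∎

### 4.2 Few actions

Suppose that $m\le\kappa_1k/64$, for a small constant $\kappa_1\in(0,1)$ fixed below. We store labels in the means of the Gaussian channels.

Let $h$ be the largest power of two not exceeding $m/2$. Map the actions onto pairs $(\ell,s)\in[h]\times\{\pm1\}$, and set $\phi(\ell,s)=s\sqrt h\,\mathbf e_\ell$. Let $q=8^b$ be the largest power of eight with $q^2h\le\kappa_1k$. Then $b\ge1$, and (1) gives $hb=\Omega(\Lambda)$. Set

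$$
A=\frac1{(\kappa_0+1)\sqrt h},\qquad
\sigma_\star^2=1-A^2,\qquad
\eta=\frac{\gamma A^2}{256q^2},\qquad
Q=\left\lceil\frac{64q}{\gamma}\right\rceil .
$$

In this subsection, $\pi$ denotes the mathematical constant. Both $1/\eta$ and $(\pi Q/A)^2$ are $O(q^2h)$, with constants depending only on $\gamma$. We can therefore choose $\kappa_1$ so that

$$
\eta\ge C/k,\qquad(\pi Q/A)^2\le k/50.\tag{7}
$$

Let $\mathcal A$ be the sure event.

**The reward before smoothing.** Partition the circle $\mathbb R/2A\mathbb Z$, up to a null set, into the sets

$$
I_x=\{z\in[-A,A]:(x-1)A/q\le|z|<xA/q\},\qquad x\in[q].
$$

Let $Y\in[-A,A]$ have the Fejér density

$$
\frac1{2AQ}\left(\frac{\sin(Q\pi z/(2A))}{\sin(\pi z/(2A))}\right)^2\le\frac{A}{2Qz^2}.
$$

Thus $\mathbb P(|Y|\ge a)\le A/(Qa)$. The functions $\psi_x(z)=\mathbb P(z+Y\in I_x\bmod2A)$ are nonnegative and sum to one. They are trigonometric polynomials:

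$$
\psi_x(z)=\sum_{|l|<Q}\widehat\psi_x(l)e^{\mathrm i\omega_lz},\qquad
\omega_l=\pi l/A,\qquad|\widehat\psi_x(l)|\le1 .
$$

Write $\sigma_0^2=\sigma_\star^2-\eta\in(0,1)$ for the variance floor. Define the real functions

$$
g_x(z)=\sum_{|l|<Q}\widehat\psi_x(l)\,e^{\sigma_0^2\omega_l^2/2}\,e^{\mathrm i\omega_lz},
$$

and set $g_{v,x}=g_x(Z_v)$. By (7), $g_x$ and its first three derivatives are bounded by $n^{1/50}$. Comparing Fourier coefficients gives

$$
\mathbb E\,g_x(y+\sigma\xi)=\mathbb E\,\psi_x\Big(y+\sqrt{\sigma^2-\sigma_0^2}\,\xi\Big)
\qquad\text{for all }\sigma\ge\sigma_0.\tag{8}
$$

So any Gaussian policy that meets the floor smooths the oscillating functions $g_x$ into a probability distribution over labels. For a cell $v$ in a channel $c$ that is not low, define $p_v(x)$ by (8) with $y=y_v$ and $\sigma=\sigma_c$. In low channels, let $p_v$ be uniform.

*Proof of (P1).* Apply Lemma 2 with $\tau=|E|\ge\nu/4$, $\Delta'=b\Delta$ and $D=q^2n^{1/25}$. The variance is at most $n^{-1+2/25}(\log n)^{O(1)}$. ∎

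*Proof of (P2).* Outside low channels, Lemma 1 and (8) give $\mathbb Eg_{v,x}=p_v(x)+O(n^{-1/3})$. The two teams are independent, so the expectation of each product factors. The total error is $O(q^2n^{-1/3})=o(1)$. ∎

*Proof of (P3).* Fix a channel whose cells have labels $x_1,\dots,x_{\nu/2}$. Set $y_i=\pm A(x_i-1/2)/q$ for $i\le\nu/2$, and set the other entries to zero. By Spencer's theorem, the signs can be chosen so that $\|H^\top y\|_\infty\le\kappa_0A$.

Next, increase $y_{\nu/2+1}$ until $\|y\|^2=\nu A^2$. This changes each entry of $\theta=H^\top y$ by at most $A$. Hence $\|\theta\|_\infty\le1/\sqrt h$.

Do this in every channel. Agent $j$ plays $(\ell,s)$ with probability

$$
\frac{1+s\sqrt h\,\theta_{j\ell}}{2h}.
$$

Its feature vector has mean $(\theta_{j\ell})_\ell$ and second-moment matrix $I$. Each channel has the prescribed means and variance $1-A^2$, so the policy is nominal.

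A cell's label is determined by $y_v+\sqrt\eta\,\xi+Y$. It is correct if both noise terms have absolute value below $A/(4q)$. The error probability is therefore at most

$$
16q^2\eta/A^2+4q/Q\le\gamma/8 .\qquad∎
$$

### 4.3 Many actions

Suppose now that $m>\kappa_1k/64$. Each agent announces the label of one of its cells, and the variance floor forces it to choose that cell almost uniformly.

Choose a constant $\zeta\in(0,1)$ with $8\sqrt{\Delta\zeta}+16\Delta\zeta\le\gamma/8$. Let $h$ be the largest power of two not exceeding $k\min\{\kappa_1/512,\zeta/C\}$. Let $q=8^b$ be the largest power of eight with $hq\le m$. Again $b\ge1$, and (1) gives $hb=\Omega(\Lambda)$.

Map the actions onto pairs $(\ell,x)\in[h]\times[q]$, and set

$$
\phi(\ell,x)=\sqrt h\,(\mathbf e_\ell-\mathbf 1/h),\qquad
\sigma_\star^2=1-1/h,\qquad
\eta=\zeta/h\ge C/k .
$$

Let $v=(c,j)$, where channel $c$ has feature index $\ell$. Let $\rho_v$ be $h$ times the probability that agent $j$ of that team chooses $\ell$. When $v$ is a cell, set

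$$
g_{v,x}=h\,\mathbf 1\{a_j=(\ell,x)\}.
$$

Let $p_v$ be the conditional law of the announced label given $\ell$, taken to be uniform if $\rho_v=0$. Then $\mathbb Eg_{v,x}=\rho_vp_v(x)$.

Finally, let $\mathcal A$ be the event that, in every channel, $h$ times the fraction of its team choosing $\ell$ is within $\eta/2$ of one.

*Proof of (P1).* One agent affects at most $b\Delta$ edge terms of $S_{cc'}$, and each term lies in $[0,h^2/|E|]$. Efron–Stein bounds the variance by $\nu(b\Delta h^2/|E|)^2=O(h^2/\nu)$. ∎

*Proof of (P2).* Let bars denote averages over the $\nu$ agents of a channel. If $|\overline\rho-1|>\eta$ in some channel, Chebyshev's inequality gives $\mathbb P(\mathcal A)\le4h^2/(\nu\eta^2)\le n^{-1/2}$. We may therefore assume $|\overline\rho-1|\le\eta$ in all channels.

In a channel that is not low,

$$
\overline\rho-\overline{\rho^2}/h=\sigma_c^2\ge1-1/h-\eta .
$$

Hence $\overline{\rho^2}\le1+2h\eta$ and $\overline{(\rho-1)^2}\le4\zeta$.

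Let $E'$ be the edges that avoid low channels. For the endpoints on either side,

$$
\frac1{|E|}\sum_{e\in E'}(\rho_v-1)^2\le\frac{b\Delta\cdot h\nu\cdot4\zeta}{|E|}\le16\Delta\zeta .
$$

Expand $\rho_v\rho_{v'}-1$ in terms of $\rho_v-1$ and $\rho_{v'}-1$, and apply Cauchy–Schwarz. The error in (P2) is at most

$$
\frac1{|E|}\sum_{e\in E'}|\rho_v\rho_{v'}-1|\le8\sqrt{\Delta\zeta}+16\Delta\zeta\le\gamma/8 .\qquad∎
$$

*Proof of (P3).* Every agent chooses $\ell$ uniformly. It announces the correct label if it has a cell, and label $1$ otherwise. Its features have mean zero and covariance $I-\mathbf 1\mathbf 1^\top/h$, so the policy is nominal. Each $p_v$ is concentrated on the correct label, and $\mathcal A$ holds with high probability by Chebyshev's inequality. ∎

### 4.4 Hard games

All our events compare explicit expressions with thresholds, and the proofs tolerate an additive error of $1/n$ in evaluating them. We fix such evaluations, so that each event can be decided in time $\mathrm{poly}(n)$.

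**Lemma 5.** *Fix $\epsilon\in(0,1/2)$, $\gamma\in(0,1)$ and $\Delta\ge1$. There is $M=\Omega(n\Lambda)$ such that every constraint graph $G$ of size $M$ and degree $\Delta$ yields an $n$-player, $m$-action game, computable in time $N\,\mathrm{poly}(n)$, with these properties:*

*(a) if $G$ is satisfiable, then $W^\star\ge1-n^{-1/2}$;*

*(b) every sequence of $T$ policies with $\mathrm{Reg}\le\epsilon$ and $W\ge1-\epsilon-n^{-1/2}$ contains a policy with $\mathrm{val}_G>1-\gamma$.*

*Proof.* Choose a rational $0<\delta\le(1-2\epsilon)/4$ and set $\alpha=\gamma/(16\Delta)$. Take $C$ from Theorem 3, and then the encoding of Lemma 4.

Among the players who are not agents, select one *judge* for each of the $r\le\sqrt n$ tests. Judge $i$ *accepts* by playing its first action, which pays $\mathbf 1\{\mathcal C_i\cap\mathcal E_G\}$. Its other actions *reject* and pay $1-\delta$. Every player who is not a judge receives $1$ if all judges accept, and $0$ otherwise.

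For (a), let the agents use the policy of Lemma 4(a), and let all judges accept. Each judge earns at least $1-\delta/2-o(1)\ge1-\delta$, so accepting is optimal. No other player can affect its own payoff. This is a Nash equilibrium with welfare at least $1-r/n$.

For (b), suppose that every policy in the sequence has value at most $1-\gamma$. Apply Theorem 3(b) to the deficient policies and Lemma 4(b) to the others. Some judge $i$ then has

$$
\frac1T\sum_t\mathbb P_{\pi^t}(\mathcal C_i\cap\mathcal E_G)\le\delta+o(1).
$$

The welfare bound implies that all judges accept with average probability at least $1-\epsilon-o(1)$. The average payoff of judge $i$ is therefore at most $\delta+\epsilon+o(1)$. Its regret for not always rejecting is at least $1-2\delta-\epsilon-o(1)>\epsilon$, a contradiction. ∎

**Theorem 6.** *Fix $\epsilon\in(0,1/2)$ and let $T=o(\log n)$. Under Assumption 1, there is $c>0$ such that no algorithm finds an $\epsilon$-solution of every game in time $O(e^{cn\Lambda})$.*

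*Proof.* Given a bounded-occurrence formula with $M'$ clauses, take the least sufficiently large $n$ for which the size $M$ in Lemma 5 is at least $3M'$. Minimality and $\Lambda(n)=O(\Lambda(n-1))$ give $n\Lambda=O(M')$.

Build the graph of Section 2.2 and the game of Lemma 5, and run the algorithm. Accept if its output has $\mathrm{Reg}\le\epsilon$ and $W\ge1-\epsilon-n^{-1/2}$. By Lemma 5, this distinguishes the two cases of Assumption 1.

Checking the output takes time polynomial in its length and in $N=e^{o(n\Lambda)}$. The total time is $2^{O(cM')+o(M')}$, which contradicts Assumption 1 for small $c$. ∎

For grid search and pure random search, no complexity assumption is needed.

**Theorem 7.** *Fix $\epsilon\in(0,1/2)$ and let $T=o(\log n)$. There is $c>0$ such that the following holds for large $n$. Let $\mathcal P$ be a random list of at most $e^{cn\Lambda}$ joint policies, whose distribution does not depend on the game. For some game, the probability that an $\epsilon$-solution can be formed from members of $\mathcal P$ is at most $e^{-cn\Lambda}$.*

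*Proof.* Apply Lemma 5 with $\gamma=1/2$ and $\Delta=1$. For $z\in[8]^M$, let $G_z$ be a perfect matching whose $j$-th edge requires its left endpoint to have label $z_j$. This graph is satisfiable, so every solution contains a policy with $\mathrm{val}_{G_z}>1/2$.

Fix a policy and draw $z$ uniformly. The policy's random labeling does not depend on $z$. Its value is therefore an average of $M$ independent variables in $[0,1]$, each with mean $1/8$. By Hoeffding's inequality, the value exceeds $1/2$ with probability at most $e^{-M/4}$.

Choose $c$ with $M/4\ge2cn\Lambda$. A union bound over $\mathcal P$, followed by averaging over $z$, completes the proof. ∎

## 5 Algorithm

We match the lower bounds by spreading the rounding error over the $T$ rounds. Call a joint policy *$B$-uniform* if every player's action probabilities are multiples of $1/B$. Enumerating whole sequences of such policies would multiply the exponent by $T$, so we choose them one at a time.

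For a welfare target $\omega\in[0,1]$, let $\mathcal F_\omega$ consist of the $nm+1$ functions

$$
a\mapsto u_i(a_i',a_{-i})-u_i(a),\qquad
a\mapsto\omega-\frac1n\sum_iu_i(a).
$$

All take values in $[-1,1]$.

> **Algorithm 1** Sequential policy search
>
> 1. Set $B=\lceil8\log(2nm+2)/(\epsilon^2T)\rceil$ and $\lambda=\epsilon B/2$.
> 2. For each multiple $\omega$ of $\epsilon/2$ in $[0,1]$, and for $t=1,\dots,T$, choose a $B$-uniform policy $\pi^t$ that minimizes, within a factor $2^{1/T}$,
> $$\Psi_t=\sum_{f\in\mathcal F_\omega}\exp\Big(\lambda\sum_{s\le t}J_f(\pi^s)\Big).$$
> 3. Among the resulting sequences with $\mathrm{Reg}\le\epsilon$, return one of largest welfare.

**Theorem 8.** *For every fixed rational $\epsilon\in(0,1)$, Algorithm 1 returns an $\epsilon$-solution in time $e^{O(n\Lambda)}$.*

*Proof.* Let $\pi^\star$ be a best Nash equilibrium, and consider a target with $W^\star-\epsilon/2\le\omega\le W^\star$. Then $J_f(\pi^\star)\le0$ for all $f\in\mathcal F_\omega$.

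For each player, draw $B$ independent actions $(a_i^j)_{j\in\mathbb Z_B}$ from $\pi_i^\star$. Let $\widehat\pi$ be the product of the empirical distributions. Averaging over uniform shifts $s\in\mathbb Z_B^n$ gives

$$
J_f(\widehat\pi)=\mathbb E_s\left[\frac1B\sum_{j\in\mathbb Z_B}f\big(a_1^{j+s_1},\dots,a_n^{j+s_n}\big)\right].
$$

For fixed $s$, these $B$ joint actions are independent draws from $\pi^\star$. Jensen's inequality and Hoeffding's lemma yield $\mathbb Ee^{\lambda J_f(\widehat\pi)}\le e^{\lambda^2/(2B)}$.

Thus, whatever the earlier choices, some $B$-uniform policy makes $\Psi_t\le e^{\lambda^2/(2B)}\Psi_{t-1}$. Including the approximation factors, $\Psi_T\le(2nm+2)e^{T\lambda^2/(2B)}$. Every $f\in\mathcal F_\omega$ therefore satisfies

$$
\frac1T\sum_tJ_f(\pi^t)\le\frac{\log(2nm+2)}{\lambda T}+\frac{\lambda}{2B}\le\frac\epsilon2 .
$$

This sequence is an $\epsilon$-solution, and hence so is the returned one.

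Each step examines at most $\binom{m+B}{B}^n$ policies, in time $\mathrm{poly}(N)$ each. We have $B\le C'k$ for a constant integer $C'$. A multiset of size at most $C'k$ is a union of $C'$ multisets of size at most $k$, so $\binom{m+B}{B}\le\binom{m+k}{k}^{C'}$. Since $N=e^{O(n\Lambda)}$, the time bound follows. ∎

**Corollary 9.** *Fix $\epsilon\in(0,1/2)$. If $T=\Omega(\log n)$, an $\epsilon$-solution can be found in time $N^{O(1)}$. If $T=o(\log n)$, then under Assumption 1 the optimal time is $N^{\Theta(\Lambda/\log m)}$, which is superpolynomial.*

*Proof.* In the first case, $k=O(1)$ and $\Lambda=O(\log m)$. In the second, combine Theorems 6 and 8 with $\log N=\Theta(n\log m)$ and $\Lambda/\log m\to\infty$. ∎

Table 1 follows because, as $k\to\infty$, we have $\Lambda=\Theta(\log k)$ for constant $m$ and $\Lambda=\Theta(k\log m)$ for $m=n^{\Theta(1)}$.

## 6 Related Works

**Search over policies.** Sparse approximation of equilibria goes back to Althöfer (1994) and Lipton, Markakis and Mehta (2003). For $T=1$, Theorem 8 recovers the bounds of Babichenko and Peretz (2013) and Babichenko, Barman and Peretz (2014). Its extension to several rounds combines their sampling idea with the averaging argument of Hoeffding (1963) and the pessimistic estimators of Raghavan (1988).

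The closest work is by Arieli and Babichenko (2017). They use observing players to detect the rounding errors of $O(\log n)$ other players, and our judges develop that idea. A group of that size can be searched exhaustively in time far below $N$. Theorem 3 instead controls the average variance of $\Omega(n)$ players to accuracy $O(T/\log n)$. They also prove that the distribution of *realized actions* can require $\Omega(\log n)$ rounds to approach equilibrium. For the stochastic policies considered here, a one-round solution always exists, and the threshold at $\log n$ is computational.

**Lower bounds.** For two players, Braverman, Ko and Weinstein (2015) prove quasi-polynomial hardness with a welfare requirement. Rubinstein (2016) does so without one, under an exponential-time hypothesis for PPAD. These bounds are at most $m^{O(\log m)}$, which is smaller than $N$ in our setting. The $2^{\Omega(n)}$ communication bound of Babichenko and Rubinstein (2017) is unconditional, but polynomial in $N$. Daskalakis and Papadimitriou (2009) prove lower bounds for game-independent sampling, and Theorem 7 is a many-player counterpart for equilibrium selection.

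Announcing the label of a random cell, as in Section 4.3, follows the free-game reductions of Aaronson, Impagliazzo and Moshkovitz (2014) and Braverman et al. The Fourier inversion in Section 4.2 is classical deconvolution (Stefanski and Carroll, 1990). Here the noise level is chosen by the players, which is why Theorem 3 is needed.

**No-regret learning.** Foster, Golowich and Kakade (2023) derive barriers to learning in Markov games from the hardness of finding short mixtures of product policies. Anagnostides, Kalavasis and Sandholm (2024) apply this viewpoint to welfare maximization in two-player games. Corollary 9 gives a matching trade-off between rounds and computation for many players at constant accuracy. Recent dynamics have regret bounded independently of the horizon (Liu, Farina and Ozdaglar, 2026; Soleymani and Piliouras, 2026). A regret bound alone does not ensure the welfare of the best equilibrium.

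**Smoothing policies.** Papini, Pirotta and Restelli (2019) use the smoothing produced by a stochastic policy to guarantee that gradient updates improve performance. A similar effect appears here, although we do not invoke their theorems. Identity (8) is its form in our construction, and Theorem 3 turns the required lower bound on the variance into a consequence of low regret and high welfare.

## 7 Conclusion

We have determined, up to a constant in the exponent, the cost of learning a good equilibrium in a given number of rounds. With a constant number of actions and one round, the cost is $N^{\Theta(\log\log\log N)}$. The hardness comes from information stored in the fine values of the action probabilities, which can be verified once the players are forced to randomize enough.

The results have three limitations. First, the bound for arbitrary algorithms assumes Gap-ETH. The polylogarithmic overhead of standard reductions from the ordinary Exponential Time Hypothesis would erase the factor we measure. Second, both lower bounds use the welfare requirement and say nothing about finding an arbitrary approximate equilibrium. Third, we have treated only polynomially many actions. The range between this regime and games with a constant number of players is left for future work.
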